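\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathcal B}
\newcommand{\RR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
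\newcommand{\inbox}[1]{\begin{center}\fbox{\parbox{0.92\linewidth}{#1}}\end{center}}

\title{$k$-Means Clustering from One Comparison per User}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to cluster a population in which every user has an unknown ideal point in the $d$-dimensional unit ball and answers a single question of the form ``which of these two alternatives do you prefer?'' We give a polynomial-time algorithm that asks $n$ users one non-adaptive question each. For an arbitrary population and any constant $a>0$, it returns $k$ centers with average $k$-means cost $O(1)\cdot\OPT+O(k\sqrt d\cdot n^{-1/2+a})$. The earlier methods we know for recovering a population from single comparisons either need exponentially many users in $d$ or make structural assumptions, such as having exactly $k$ types of users. Our result also holds for $k$-median, and when the answers are noisy.

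We also prove that, with noisy answers, additive error $\Omega(\min\{1,k\sqrt{d/n}\})$ is unavoidable once $d\gtrsim\log k$, even for adaptive protocols with unlimited computation. The error of our algorithm is thus optimal in $k$, $d$ and $n$ simultaneously, up to the factor $n^a$.
\end{abstract}

\noindent{\bf Keywords:} Preference learning, pairwise comparisons, clustering, $k$-means, $k$-median.

\section{Introduction}

In the \emph{ideal point} model of preferences \citep{Coombs50}, users and alternatives are points in $\R^d$, and a user prefers the alternatives that are closer to her. A population is a distribution $P$ over ideal points, which we take to be supported on the unit ball. Suppose that we may offer $k$ alternatives, such as $k$ products or $k$ versions of a model, and that every user will pick her favorite. Choosing the offer $C$ is then the $k$-means problem of minimizing $\cost_P(C)=\E_{x\sim P}\min_{y\in C}\|x-y\|^2$. We write $\OPT_P(k)$ for the minimum.

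Users cannot report their coordinates, but they can compare two alternatives. Locating one user takes on the order of $d$ comparisons \citep{MD21}, which is far more than most users will provide, and in anonymous surveys two answers cannot even be linked to the same person. \citet{TCV24} therefore asked what can be learned about a population from \emph{one comparison per user}. This is the model we consider. A server shows each of $n$ users a pair of alternatives of its choice, and receives a single, possibly noisy, bit.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{3.7cm}||p{4cm}|p{6.9cm}|}
\hline
{\bf Reference} & {\bf Population} & {\bf Guarantee}\\
\hline\hline
\citet{GK13} & density of smoothness $s$ & the density, with error $n^{-\Theta(s/(s+d))}$\\
\hline
\citet{CDV22} & exactly $k$ types, at constant separation & the types, from $d^{O(\log k)}$ users\\
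\hline
\citet{TCV24} & arbitrary if $d=1$, restricted if $d\geq2$ & masses of the cells cut out by a fixed set of comparisons\\
\hline\hline
This work & arbitrary & cost $O(1)\cdot\OPT_P(k)+O(k\sqrt d\cdot n^{-1/2+a})$\\
\hline
\end{tabular}
\caption{\small Learning a population from one bit per user. The first two rows concern linear utilities (see Remark~\ref{rem:linear}) and random questions. Our bound is attained in polynomial time with questions designed by the server, and in time $n^{O(d)}$ with random questions.}\label{tbl}
\end{table}

The known results follow two routes (see Table~\ref{tbl}). The first is to estimate all of $P$. This has a long history in econometrics \citep{IT98,GK13}, but it needs exponentially many users in $d$, as it would even if the ideal points were observed. \citet{TCV24} estimate only the masses of the cells defined by a fixed set of comparisons, and show that for $d\geq2$ these masses are not identifiable in general. The second route assumes that the population consists of exactly $k$ types \citep{SIM14,GMP20,CDV22}. Here, with Gaussian questions, statistical query algorithms need superpolynomial resources \citep{DKS23}. More recently, \citet{GHKV26} studied which moments of a population can be recovered from a few comparisons per user. As far as we know, the following question has remained open.

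\begin{quote}
\emph{Can an arbitrary population be clustered from one comparison per user, with a number of users and a running time polynomial in $k$ and $d$? If so, how many users are needed?}
\end{quote}

We show that it can, and that about $k^2d/\Gamma^2$ users suffice for a constant multiplicative error and additive error $\Gamma$. In Section~\ref{sec:lower} we show that, for noisy answers, this many users are also necessary.\footnote{In the informal discussion we suppress logarithmic factors and factors of $n^a$, for an arbitrarily small constant $a>0$.}

\subsection{Existing Techniques}

Our starting point comes from a different area. In the local model of differential privacy the server also learns very little about each user, and the mass of a set can only be estimated to within $\approx1/\sqrt n$, however small that mass is. The clustering algorithm of \citet{KS18} for that model, which builds on \citet{NS18}, has the following outline.

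\inbox{
\begin{enumerate}[leftmargin=15pt,itemsep=1pt]
\item For every radius $r=1,\frac12,\frac14,\dots$, hash the users with a locality sensitive hash function, and take the average of each popular bucket as a candidate center.
\item Let every user choose a candidate, and estimate the mass that each candidate receives.
\item Cluster the weighted candidates.
\end{enumerate}}

The errors in Step~2 accumulate over the candidates. If buckets of mass below $t$ are ignored, then we lose about $kt$ in Step~1, and about $1/t$ candidates may remain. Their total weight error is about $1/(t\sqrt n)$, or $1/\sqrt{tn}$ if the errors cancel. No choice of $t$ gives a rate better than $n^{-1/3}$.

\citet{Stemmer21} removed this obstacle by keeping only \emph{heavy} candidates. A candidate that was created for radius $r$ comes with a large mass of users within distance $O(r)$, and against this mass the estimation error is merely multiplicative. A candidate whose users are taken over by candidates of smaller radii is deleted, and this is harmless because it leaves a substitute within distance $O(r)$. We use this idea to obtain the rate $n^{-1/2}$.

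\subsection{Our Contributions}

Let $\lambda\approx\sqrt{d/n}$. In our setting, Stemmer's idea amounts to finding a set $W$ of candidates with the following two properties.

\begin{enumerate}[leftmargin=78pt,itemsep=1pt]
\item[{\bf Condition 1:}] $\cost_P(W)\lesssim\OPT_P(k)+k\lambda$.
\item[{\bf Condition 2:}] Every $w\in W$ has a ball of some radius $r_w$ and of mass $\gtrsim\lambda/r_w^2$, and these balls are well separated.
\end{enumerate}

Under Condition~2, all but $k$ of the balls contribute $\gtrsim\lambda$ each to the optimal cost. An error of $\lambda$ per candidate therefore adds up to $O(\OPT_P(k)+k\lambda)$, regardless of how many candidates there are. The difficulty is that a private user can compute any function of her point before randomizing it, whereas our users can only say on which side of one hyperplane they lie. They can neither evaluate a hash function nor choose a candidate.

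\paragraph{First Attempt.} A comparison with a random offset gives an unbiased estimate of one Fourier feature $e^{\ii\langle\omega,x\rangle}$. We could thus expand the indicator of a hash bucket in a Fourier series and sample its terms. A bucket is a cube in $q=\Theta(\log n)$ random directions, and each direction multiplies the variance by at least a constant greater than one. We lose a fixed power of $n$, and with it the rate. A Gaussian bump is cheap to estimate, but it is not flat. If it is negligible at distance $O(r)$, then it is polynomially small already at distance $r$, and the resulting weights are wrong by polynomial factors.

\paragraph{Resolution.} We randomize the hash value by adding to it uniform noise that is almost as wide as a bucket. Nobody ever computes this value. Still, by Parseval's identity, the server can estimate the probability that it falls in \emph{any} set $E$, with variance proportional to the ratio between the volume of $E$ and the volume of the noise. A set that is only $n^a$ times larger than the noise captures all users near a given point, and almost no distant ones. Since arbitrary subsets of such a set are just as cheap, overlapping buckets can be made disjoint after the answers have been collected. This yields both the candidates and a histogram over them for every radius $r$.

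Two issues remain. The histogram for radius $r$ has errors as large as $\lambda/r$, and every user is counted at many radii. We handle both with a linear program, which finds a single weight vector that agrees with each histogram up to moving mass over distance $O(r)$. An error at radius $r$ is then charged only $r^2$ per unit of mass. The outcome is the following theorem (stated formally as Theorem~\ref{thm:main}).

\begin{theorem}[informal]
For every constant $a>0$ there is a polynomial-time protocol that asks each of $n$ users one non-adaptive comparison and, for every population $P$, returns with high probability a set $K$ of $k$ centers with
$$\cost_P(K)\leq O(1)\cdot\OPT_P(k)+O\big(k\sqrt d\cdot n^{-1/2+a}\big).$$
The same holds for $k$-median, and when every answer is flipped with a constant probability smaller than $1/2$.
\end{theorem}

The freedom to design the questions is used only for the running time. Independent random hyperplanes give the same error in time $n^{O(d)}$ (Theorem~\ref{thm:random}). Our lower bound is as follows (stated formally as Theorem~\ref{thm:lower}).

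\begin{theorem}[informal]
With noisy answers and $d\gtrsim\log k$, every protocol with a finite multiplicative error has additive error $\Omega(\min\{1,k\sqrt{d/n}\})$. With noiseless answers the additive error is still $\Omega(1/\sqrt n)$.
\end{theorem}

We do not know whether the factor $n^a$ can be removed, what the optimal dependence on $k$ and $d$ is for noiseless answers, or whether our rate can be attained efficiently from random questions.

\subsection{Other Related Work}

Locally private clustering was further improved by \citet{CGKM21}, \citet{CJN22} and \citet{DHS24}. All of these protocols have the users evaluate hash functions or locate themselves in nets. The sequential rule by which we delete candidates is that of \citet{MP03}.

Clustering from averages of random Fourier features is known as compressive clustering. \citet{GBKT21} prove guarantees for separated centers, with a decoder that solves a non-convex program, and \citet{BG24} propose a heuristic decoder based on mean shift. We also use mean shift, inside a single bucket. Our hash function is a smoothed and periodic version of the one of \citet{DIIM04}. Flattening a window by convolving two indicators is the classical device of de la Vall\'ee Poussin, and random offsets are standard in one-bit sensing \citep{DM21}.

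\section{Preliminaries}\label{sec:prelim}

We write $\B(x,r)$ for the closed Euclidean ball of radius $r$ around $x$, and $\B=\B(0,1)\subseteq\R^d$. For a distribution $P$ on $\B$, a finite set $D\subseteq\R^d$ and $p\in\{1,2\}$, let
$$\cost^p_P(D)=\E_{x\sim P}\dist(x,D)^p,\qquad \OPT^p_P(k)=\min_{|D|\leq k}\cost^p_P(D).$$
Thus $p=1$ is the $k$-median objective and $p=2$ is the $k$-means objective. Optimal centers can be taken in $\B$. We identify a probability vector on a finite set with the corresponding distribution, and we often use the inequality $(u+v)^p\leq2u^p+2v^p$ for $u,v\geq0$.

\begin{theorem}[\citealp{JV01,MP03}]\label{thm:offline}
For $p\in\{1,2\}$ there is a polynomial-time algorithm that, given $k$ and a probability vector $\alpha$ on a finite set $W\subseteq\R^d$, returns $K\subseteq W$ with $|K|\leq k$ and $\cost^p_\alpha(K)\leq O(1)\cdot\OPT^p_\alpha(k)$.
\end{theorem}

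\subsection{The Single-Comparison Model}

\begin{definition}
In a \emph{single-comparison protocol} with known reliability $\kappa\in(0,1]$, there are $n$ users whose points are drawn independently from a distribution $P$ on $\B$. The server shows each user one pair $u,u'\in\B$. The true answer of a user with point $x$ is $+1$ if $\|x-u\|\leq\|x-u'\|$, and $-1$ otherwise. The server receives this answer, flipped independently with probability $(1-\kappa)/2$. The protocol is \emph{non-adaptive} if all pairs are drawn before any answer is seen.
\end{definition}

We describe questions as halfspaces. To \emph{ask $(\omega,\tau)$}, where $\omega\in\R^d$ and $\tau\in\R$, is to obtain $\xi\in\{\pm1\}$ with $\E[\xi\mid x]=\kappa\cdot\sign(\langle\omega,x\rangle-\tau)$. If $|\tau|<\|\omega\|$, let $e=\omega/\|\omega\|$, $\tau'=\tau/\|\omega\|$ and $\delta=1-|\tau'|$, and show the pair $u=(\tau'+\delta)e$, $u'=(\tau'-\delta)e$. This works because $\|x-u'\|^2-\|x-u\|^2=4\delta(\langle e,x\rangle-\tau')$. If $|\tau|>\|\omega\|$, then the true answer is the same for all of $\B$ and the server simulates $\xi$. Equality has probability zero in our protocols. Running times count real arithmetic operations and draws of uniform and Gaussian variables.

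\subsection{Median of Means}

\begin{lemma}[folklore]\label{lem:median}
Let $X_1,\dots,X_N$ be i.i.d.\ random vectors with $\E\|X_1\|^2\leq V$, and let $L\leq N$ be a positive integer. In polynomial time one can compute a vector that is within distance $9\sqrt{VL/N}$ of $\E X_1$ with probability at least $1-e^{-L/8}$.
\end{lemma}

\begin{proof}
Form $L$ groups of size at least $N/(2L)$. By Chebyshev's inequality, each group average is within $\rho=2\sqrt{2VL/N}$ of $\E X_1$ with probability at least $3/4$. By Hoeffding's inequality, this holds for a strict majority of the groups with probability at least $1-e^{-L/8}$. Return the group average around which the smallest ball contains a strict majority of the averages. This ball has radius at most $2\rho$ and contains an accurate average, so the error is at most $3\rho$.
\end{proof}

\section{Candidates and Histograms from Comparisons}\label{sec:tools}

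This section states the two tools through which our algorithm accesses the population. Both are constructed and analyzed in the appendix.

\begin{notation}\label{not}
Fix a constant $a\in(0,1/2)$. Denote
$$\lambda=\frac{\sqrt d}{\kappa}\cdot n^{-1/2+a},\qquad \RR=\big\{1,\tfrac12,\tfrac14,\dots,2^{-\lceil\log_2n\rceil}\big\},\qquad \eta_r=\frac{\lambda}{r\ln^2n}.$$
Let $c=80\lceil150/a\rceil^2$. Hidden constants, including the degrees of polynomials, depend only on $a$. Outside of Section~\ref{sec:lower} we assume that $n$ is larger than a constant depending on $a$, and that $\lambda\leq1$. Note that $\lambda\geq n^{-1/2}$.
\end{notation}

The first tool finds a candidate near every heavy ball, and outputs only candidates that are heavy themselves. Item~1 is the analogue of the property that \citet{Stemmer21} identified for private candidates.

\begin{theorem}[Algorithm \texttt{FindCenters}]\label{thm:find}
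Let $r\in\RR$ and $t\geq\lambda/r$. There is a non-adaptive protocol with at most $n/(2|\RR|)$ users that runs in time $\poly(n,d)$ and outputs a set $Y\subseteq\B$ such that:
\begin{enumerate}[itemsep=1pt]
\item With probability at least $1-2n^{-3}$, every $y\in Y$ satisfies $P(\B(y,cr))\geq t/3$.
\item For every fixed $o\in\B$ with $P(\B(o,r))\geq t$, with probability at least $1-3n^{-3}$ we have $\dist(o,Y)\leq cr$.
\end{enumerate}
\end{theorem}

The second tool divides the users who are close to a set $W$ among nearby members of $W$, and estimates the share of each member.

\begin{theorem}[Algorithm \texttt{SoftHistogram}]\label{thm:hist}
Let $r\in\RR$. There is a non-adaptive protocol with at most $n/(2|\RR|)$ users with the following property. Let $W\subseteq\B$, with $1\leq|W|\leq n$, be independent of the protocol's randomness and of its users. Given $W$ after the answers were collected, the server computes in time $\poly(n,d)$ a vector $\hat h\in\R^W$. With probability at least $1-n^{-3}$ there is a randomized map $A:\B\to W\cup\{\bot\}$ such that, for a fresh $x\sim P$,
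\begin{enumerate}[itemsep=1pt]
\item $\Pr[A(x)=\bot\text{ and }\dist(x,W)\leq r]\leq n^{-2}$,
\item $\Pr[A(x)\neq\bot\text{ and }\|x-A(x)\|>cr]\leq n^{-2}$,
\item $|\hat h(w)-\Pr[A(x)=w]|\leq\eta_r$ for every $w\in W$.
\end{enumerate}
\end{theorem}

\section{Algorithm \texttt{HeavyPrototypes}}\label{sec:main}

We now present the main algorithm. It runs both tools once for every radius, on disjoint sets of users. Since the questions of \texttt{SoftHistogram} do not depend on $W$, all questions can be asked at the outset. The histograms are combined using the following measure of disagreement.

\begin{notation}
Let $\hat h_r\in\R^W$ be the histogram for radius $r$. An \emph{$r$-flow} is a nonnegative matrix $F\in\R^{W\times W}$ with $F(w,w')=0$ whenever $\|w-w'\|>2cr$. Let $\row F$ and $\col F$ be its vectors of row sums and column sums. For a probability vector $\alpha$ on $W$, define
$$\Delta_r(\alpha)=\min_{r\text{-flow }F}\Big(\|\row F-\alpha\|_1+\|\col F-\hat h_r\|_1\Big),\qquad \Delta(\alpha)=\sum_{r\in\RR}r^p\,\Delta_r(\alpha).$$
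\end{notation}

\inbox{
{\bf Algorithm \texttt{HeavyPrototypes}}

\smallskip
{\bf Input:} Number of centers $k$, objective $p\in\{1,2\}$, reliability $\kappa$.

\begin{enumerate}[leftmargin=18pt,itemsep=3pt]
\item {\bf\em Finding candidates:} For every $r\in\RR$, run \texttt{FindCenters} with radius $r$ and threshold $t_r=\lambda/r^p$ to obtain a set $Y_r$.

\item {\bf\em Deleting candidates that have substitutes:} Set $W=\emptyset$. Go over the radii $r\in\RR$ from smallest to largest, and over the points $y\in Y_r$ in any order. If no point of $W$ is within distance $4cr$ of $y$, then add $y$ to $W$ and set $r_y=r$. If in the end $W=\emptyset$ or $|W|>n$, then output $\{0\}$ and halt.

\item {\bf\em Counting at every radius:} For every $r\in\RR$, apply \texttt{SoftHistogram} with radius $r$ to the set $W$ to obtain $\hat h_r$.

\item {\bf\em Reconciling the counts:} Find a probability vector $\hat\alpha$ on $W$ that minimizes $\Delta$. This is a linear program in the weights and the flows.

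\item {\bf\em Output:} Apply Theorem~\ref{thm:offline} to $\hat\alpha$ and return the resulting set $K$.
\end{enumerate}}

Throughout the analysis we abbreviate $\OPT=\OPT^p_P(k)$ and $\Psi=\OPT+k\lambda$. Any center in $\B$ has cost at most $4$, so we may assume that $k\lambda\leq1$, and in particular that $k\leq\sqrt n$.

Let $C^*=\{o_1,\dots,o_k\}\subseteq\B$ be an optimal solution, and partition $\B$ into clusters by the nearest center. Let $m_\ell$ be the mass of the $\ell$th cluster and $\phi_\ell$ its contribution to the cost, so that $\sum_\ell\phi_\ell=\OPT$. We ignore clusters of mass zero. Define $\rho_\ell$ by
$$\rho_\ell^p=\frac{2(\phi_\ell+\lambda)}{m_\ell}.$$
By Markov's inequality, at least half of the cluster lies within distance $\rho_\ell$ of $o_\ell$. Hence
\begin{equation}\label{eq:heavy}
P(\B(o_\ell,\rho_\ell))\geq m_\ell/2\geq\lambda/\rho_\ell^p.
\end{equation}
The analysis is conditioned on two events. The first concerns Step~1.

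\inbox{
{\bf Event \texttt{CANDIDATES}:}
\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item For every $r\in\RR$ and $y\in Y_r$ we have $P(\B(y,cr))\geq\lambda/(3r^p)$.
\item For every $\ell$ with $\rho_\ell\leq1$ there is a radius $r\leq2\rho_\ell$ in $\RR$ with $\dist(o_\ell,Y_r)\leq cr$.
\item The set $Y_1$ is not empty.
\end{enumerate}}

\begin{claim}
Event \texttt{CANDIDATES} has probability at least $1-\frac1{2n}$.
\end{claim}

\begin{proof}
Theorem~\ref{thm:find} applies because $t_r\geq\lambda/r$, and its first item gives Item~1. Suppose that $\rho_\ell\leq1$. As $\rho_\ell\geq\lambda^{1/p}\geq1/n$, there is an $r\in\RR$ with $\rho_\ell\leq r\leq2\rho_\ell$. By~\eqref{eq:heavy} we have $P(\B(o_\ell,r))\geq t_r$, so the second item of the theorem gives Item~2. Applied to $\B(0,1)$, it also gives Item~3. The total failure probability is at most $(2|\RR|+3(k+1))n^{-3}$.
\end{proof}

Assume from now on that this event occurs. The next two claims establish Conditions~1 and~2 from the introduction.

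\begin{claim}\label{cl:costW}
$W\neq\emptyset$ and $\cost^p_P(W)=O(\Psi)$.
\end{claim}

\begin{proof}
Every $y\in Y_r$ is either added to $W$ or has a substitute in $W$ within distance $4cr$. In particular $W\neq\emptyset$, and if $\rho_\ell\leq1$ then $\dist(o_\ell,W)\leq5c\cdot2\rho_\ell$. If $\rho_\ell>1$ then the same bound holds because $W\subseteq\B$. Therefore,
$$\cost^p_P(W)\leq\sum_\ell\big(2\phi_\ell+2m_\ell(10c\rho_\ell)^p\big)\leq2\OPT+4(10c)^p(\OPT+k\lambda).\qedhere$$
\end{proof}

\begin{claim}\label{cl:size}
$|W|\leq n$ and $|W|\cdot\lambda\leq3\OPT+k\lambda$.
\end{claim}

\begin{proof}
If $w$ was added before $w'$, then $r_w\leq r_{w'}$ and $\|w-w'\|>4cr_{w'}\geq2cr_w+2cr_{w'}$. So the balls $\B(w,2cr_w)$ are pairwise disjoint. Each has mass at least $\lambda/3$, which gives $|W|\leq3/\lambda\leq n$.

At most $k$ of these balls contain a point of $C^*$. If $\B(w,2cr_w)$ contains none, then every point of $\B(w,cr_w)$ is at distance at least $r_w$ from $C^*$. This inner ball has mass at least $\lambda/(3r_w^p)$, and so it contributes at least $\lambda/3$ to $\OPT$. Hence $(|W|-k)\lambda/3\leq\OPT$.
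\end{proof}

The algorithm therefore reaches Step~3, with a set $W$ that is independent of the users and the randomness of that step.

\inbox{
{\bf Event \texttt{COUNTS}:} For every $r\in\RR$ there is a map $A_r$ that satisfies the three items of Theorem~\ref{thm:hist} with respect to $\hat h_r$.}

Given Event \texttt{CANDIDATES}, this event has probability at least $1-|\RR|n^{-3}\geq1-\frac1{2n}$, and we assume that it occurs too. Let $W(x)$ be the point of $W$ nearest to $x$, with ties broken in a fixed way, and let $\alpha^*$ be the distribution of $W(x)$ for $x\sim P$. These are the weights that we would obtain if users could choose their own candidates. The next claim shows that they fit the histograms well. This is where Claim~\ref{cl:size} absorbs the noise.

\begin{claim}\label{cl:feasible}
$\Delta(\hat\alpha)\leq\Delta(\alpha^*)=O(\Psi)$.
\end{claim}

\begin{proof}
The first inequality holds by the choice of $\hat\alpha$. For $r\in\RR$, define
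$$F(w,w')=\Pr\big[W(x)=w,\ A_r(x)=w',\ \|x-w'\|\leq cr\big].$$
In this event $\|x-w\|\leq\|x-w'\|\leq cr$, so $F$ is an $r$-flow. Coordinatewise we have $\row F\leq\alpha^*$, and the missing mass is the probability that $A_r(x)$ is either $\bot$ or farther than $cr$ from $x$. By Items~1 and~2 of Theorem~\ref{thm:hist},
$$\|\row F-\alpha^*\|_1\leq\Pr[\dist(x,W)>r]+2n^{-2}.$$
Similarly, Items~2 and~3 give $\|\col F-\hat h_r\|_1\leq n^{-2}+|W|\eta_r$. For every $u\geq0$, summing a geometric series shows that
\begin{equation}\label{eq:geom}
\sum_{r\in\RR}r^p\cdot\one[u>r]\leq2u^p.
\end{equation}
Moreover, $\sum_rr^p\eta_r\leq|\RR|\lambda/\ln^2n\leq\lambda$. Hence
$$\Delta(\alpha^*)\leq2\cost^p_P(W)+6n^{-2}+|W|\lambda,$$
which is $O(\Psi)$ by Claims~\ref{cl:costW} and~\ref{cl:size}.
\end{proof}

The vector $\hat\alpha$ need not be close to $\alpha^*$. However, any two vectors that fit the histograms assign comparable costs to every set of centers.

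\begin{claim}\label{cl:compare}
For all probability vectors $\alpha,\alpha'$ on $W$ and every nonempty finite $D\subseteq\B$,
$$\cost^p_\alpha(D)\leq(10c)^p\big(2\cost^p_{\alpha'}(D)+\Delta(\alpha)+\Delta(\alpha')+1/n\big).$$
\end{claim}

\begin{proof}
Fix $r\in\RR$ and let $S_j=\{w\in W:\dist(w,D)>jcr\}$. For a vector $v\in\R^W$, write $v(S)=\sum_{w\in S}v(w)$. An $r$-flow moves mass by at most $2cr$, so every $r$-flow $F$ satisfies $(\row F)(S_5)\leq(\col F)(S_3)$ and $(\col F)(S_3)\leq(\row F)(S_1)$. Applying the first inequality to the optimal flow for $\alpha$ and the second to the optimal flow for $\alpha'$, we get
\begin{equation}\label{eq:tails}
\alpha(S_5)\leq\hat h_r(S_3)+\Delta_r(\alpha)\leq\alpha'(S_1)+\Delta_r(\alpha')+\Delta_r(\alpha).
\end{equation}
Next, every $u\in[0,2]$ satisfies
$$u^p\leq(10c)^p\Big(\frac1n+\sum_{r\in\RR}r^p\cdot\one[u>5cr]\Big).$$
Indeed, if no $r\in\RR$ has $u>5cr$, then $u\leq5c/n$. Otherwise the largest such $r$ is smaller than $1$, so $2r\in\RR$ and $u\leq10cr$. We apply this to $u=\dist(w,D)$, average over $w\sim\alpha$, and substitute~\eqref{eq:tails}. Finally, $S_1\subseteq\{w:\dist(w,D)>r\}$, so by~\eqref{eq:geom} the terms $r^p\alpha'(S_1)$ sum to at most $2\cost^p_{\alpha'}(D)$.
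\end{proof}

Together, the claims show that $\hat\alpha$ can stand in for the population.

\begin{theorem}\label{thm:main}
Let $p\in\{1,2\}$ and let $a\in(0,1/2)$ be a constant. Algorithm \texttt{HeavyPrototypes} is a non-adaptive single-comparison protocol with $n$ users, and it runs in time $\poly(n,d)$. For every distribution $P$ on $\B$, with probability at least $1-1/n$ it returns a set $K$ of at most $k$ centers with
$$\cost^p_P(K)\leq O(1)\cdot\OPT^p_P(k)+O\left(\frac{k\sqrt d}{\kappa}\cdot n^{-1/2+a}\right),$$
where the hidden constants depend only on $a$.
\end{theorem}

\begin{proof}
If $n$ is bounded by a constant or $k\lambda>1$, then the output $\{0\}$ satisfies the bound. Otherwise the algorithm runs $2|\RR|$ protocols with at most $n/(2|\RR|)$ users each, and both events occur with probability at least $1-1/n$.

For every $D$, the distances $\dist(x,D)$ and $\dist(W(x),D)$ differ by at most $\dist(x,W)$. So, by Claim~\ref{cl:costW}, each of $\cost^p_P(D)$ and $\cost^p_{\alpha^*}(D)$ is at most twice the other plus $O(\Psi)$. By Claims~\ref{cl:feasible} and~\ref{cl:compare}, for $D\subseteq\B$ each of $\cost^p_{\alpha^*}(D)$ and $\cost^p_{\hat\alpha}(D)$ is at most $O(1)$ times the other plus $O(\Psi)$. Using Theorem~\ref{thm:offline} in the second step, we conclude that
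\begin{align*}
\cost^p_P(K)&\leq O(1)\cdot\cost^p_{\hat\alpha}(K)+O(\Psi)\\
&\leq O(1)\cdot\cost^p_{\hat\alpha}(C^*)+O(\Psi)\\
&\leq O(1)\cdot\cost^p_P(C^*)+O(\Psi)=O(\Psi).\qedhere
\end{align*}
\end{proof}

The analysis used the questions only through Theorems~\ref{thm:find} and~\ref{thm:hist}. In Appendix~\ref{app:random} we implement both tools with questions that the server does not control, which gives the following.

\begin{theorem}\label{thm:random}
Suppose that every user is asked an independent question $(v,\tau)$, where $v\sim N(0,I_d)$ and $\tau$ is uniform on $[-q,q]$ for $q=\lceil24\ln n\rceil$. Then the error bound of Theorem~\ref{thm:main} can be attained, with the same probability, in time $n^{O(d)}$.
\end{theorem}

\begin{remark}[Linear utilities]\label{rem:linear}
In the linear model, a user is a unit vector $(\theta_0,\theta)\in\R\times\R^d$, and a comparison reveals the sign of its inner product with a chosen vector. Some restriction is needed, since an even mixture of two opposite vectors answers a generic question with a fair coin. Suppose that $\theta_0\geq\gamma$ for all users and a constant $\gamma>0$, that is, there is one attribute that everybody likes. Set $x=\gamma\theta/\theta_0\in\B$. The vector $(-\tau,\gamma\omega)$ then asks $(\omega,\tau)$. The map to $x$ is $(1+1/\gamma)$-Lipschitz, and its inverse $x\mapsto(\gamma,x)/\|(\gamma,x)\|$ is $(1/\gamma)$-Lipschitz. Moving optimal centers to the support of the population costs a factor of at most $2^p$. So Theorem~\ref{thm:main} also clusters linear utilities, with constants that depend on $\gamma$.
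\end{remark}

\begin{remark}[Logistic noise]
Suppose instead that a user chooses $u$ over $u'$ with probability $1/(1+e^{-g})$, where $g=\|x-u'\|^2-\|x-u\|^2$, and that alternatives outside $\B$ are allowed. The pair $\tau\omega/\|\omega\|^2\pm n^2\omega$ gives $g=4n^2(\langle\omega,x\rangle-\tau)$. In our protocol $\tau$ is uniform on an interval of length at least $1$, so each answer is wrong with probability at most $n^{-2}$. Theorem~\ref{thm:main} therefore holds with $\kappa=1$ and failure probability $2/n$.
\end{remark}

\section{A Lower Bound on the Additive Error}\label{sec:lower}

The hard instances below have optimal cost zero, so a multiplicative error is of no help. The server may choose every question after seeing all previous answers.

\begin{theorem}\label{thm:lower}
Let $p\in\{1,2\}$ and $\gamma<\infty$. Consider a possibly adaptive single-comparison protocol with $n$ users that, for every distribution $P$ on $\B$, outputs with probability at least $2/3$ a set $K$ of at most $k$ centers with $\cost^p_P(K)\leq\gamma\cdot\OPT^p_P(k)+\Gamma$.
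\begin{enumerate}[itemsep=1pt]
\item If $\kappa\leq1/2$, $k\geq2$ and $d\geq\max\{10,\log_2k\}$, then $\Gamma=\Omega\big(\min\big\{1,\frac k\kappa\sqrt{d/n}\big\}\big)$.
\item For every $\kappa\leq1$ we have $\Gamma=\Omega(1/\sqrt n)$, already for $d=1$ and $k=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Two coins whose biases lie in $[\frac14,\frac34]$ and differ by at most $\delta$ have KL divergence at most $6\delta^2$, by the $\chi^2$ bound. Let $\Pi$ denote the transcript, including the server's randomness.

\medskip\noindent{\bf Item 1.} Let $w=\min\{\frac1k,\frac1{10\kappa}\sqrt{d/n}\}$, and draw $v_1,\dots,v_{k-1}$ independently and uniformly from $\B$. Let $P$ put mass $w$ on every $v_j$, and the remaining mass on the origin. Fix $j$, and condition on the other points $v_{-j}$. For any question, the bias of the answer lies in $[\frac14,\frac34]$, and moving $v_j$ to the origin changes it by at most $\kappa w$. By the chain rule, the law of $\Pi$ is within KL divergence $6n\kappa^2w^2$ of a law that does not depend on $v_j$. As $v_j$ is independent of $v_{-j}$,
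$$I(v_j;\Pi)\leq I(v_j;\Pi\mid v_{-j})\leq6n\kappa^2w^2\leq0.06\,d.$$
Say that $v_j$ is \emph{found} if $\dist(v_j,K)\leq1/4$. If $v_j$ and $\Pi$ were independent, this would have probability at most $k4^{-d}\leq2^{-d}$. By the data processing inequality,
$$\Pr[v_j\text{ is found}]\leq\frac{I(v_j;\Pi)+\ln2}{d\ln2}\leq\frac15.$$
By Markov's inequality, with probability at least $3/5$ at least half of the points are not found, and then $\cost^p_P(K)\geq(k-1)w/32$. Since $\frac35+\frac23>1$ and $\OPT^p_P(k)=0$, we get $\Gamma\geq(k-1)w/32$.

\medskip\noindent{\bf Item 2.} Let $w=1/(10\sqrt n)$. Let $P_+$ and $P_-$ put mass $(1-w)/2$ on each of $-1$ and $1$, and mass $w$ on $\frac12$ and on $-\frac12$, respectively. A question that does not separate $\frac12$ from $-\frac12$ has the same answer distribution in both cases. A question that does separate them also separates $1$ from $-1$, so its two biases lie in $[\frac14,\frac34]$ and differ by at most $w$. The two laws of $\Pi$ thus have KL divergence at most $0.06$, and total variation distance less than $1/3$ by Pinsker's inequality.

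If $\Gamma<w/16$, then a successful output has a center at distance less than $1/4$ from every atom. Three centers cannot do this for all four points, so no output is successful for both $P_+$ and $P_-$. The total variation distance is then at least $1/3$, a contradiction.
\end{proof}

\appendix
\section{Construction of the Tools}

Here we prove Theorems~\ref{thm:find}, \ref{thm:hist} and~\ref{thm:random}. In addition to Notation~\ref{not}, set
$$q=\lceil24\ln n\rceil,\qquad b=\lceil150/a\rceil^{-2},\qquad\sigma=b/8.$$
Then $c=10/\sigma$, $e^{-q/2}\leq n^{-12}$, $e^{6\sqrt b\,q}\leq n^a$ and $6\sqrt b\leq0.02$. We call a quantity \emph{negligible} if it is bounded by a function of $n$ and $a$ that decays faster than every power of $n$.

\subsection{A Randomized Hash Function}

Let $\T=\R/\Z$, and for $u\in\T$ let $|u|$ be the distance to the nearest integer. Given a radius $r$, let $R=r/\sigma$, and let $G\in\R^{q\times d}$ have independent $N(0,1)$ entries. The \emph{hash value} of $x$ is the random point
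$$H(x)=Gx/R+U+\sigma N\pmod1\quad\in\T^q,$$
where $U$ is uniform on $[-\frac18,\frac18]^q$ and $N\sim N(0,I_q)$. The vectors $U$ and $N$ are drawn afresh in each evaluation. The \emph{bucket} around $z\in\T^q$ is the slightly enlarged cube
$$Q(z)=\Big\{y\in\T^q:\ \sum_{l=1}^q\big(|y_l-z_l|-\tfrac18\big)_+\leq bq\Big\}.$$

\begin{lemma}\label{lem:hash}
The following holds, where the probabilities are over both $G$ and the hash values.
\begin{enumerate}[itemsep=1pt]
\item $\vol Q(z)\leq4^{-q}n^a$.
\item Let $\|x-o\|\leq r$, and let $z=z(G)$ be within $b/2$ of $Go/R$ in every coordinate. Then $\Pr[H(x)\notin Q(z)]\leq n^{-12}$.
\item Let $\|x-x'\|>R$. Then $\Pr[H(x)\in Q(Gx'/R)]\leq n^{-12}$, and the probability that some bucket contains both $H(x)$ and $H(x')$ is at most $n^{-12}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S(h,\beta)=\{y\in\T^q:\sum_l(|y_l|-h)_+\leq\beta q\}$. With $\zeta=1/\sqrt{h\beta}$,
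$$\vol S(h,\beta)\leq e^{\zeta\beta q}\Big(\int_\T e^{-\zeta(|u|-h)_+}du\Big)^q\leq e^{\zeta\beta q}\Big(2h+\frac2\zeta\Big)^q\leq(2h)^qe^{2q\sqrt{\beta/h}}.$$
So $\vol S(\frac18,b)\leq4^{-q}e^{6\sqrt b\,q}$, which proves Item~1. Also, $\vol S(\frac14,2b)\leq2^{-q}e^{0.02q}$.

For Item~2, the vector $N'=G(x-o)/R+\sigma N$ has independent centered Gaussian coordinates of variance at most $2\sigma^2$, and $|H(x)_l-z_l|\leq\frac18+\frac b2+|N'_l|$. Hence $H(x)\notin Q(z)$ implies $\|N'\|_1>bq/2=4\sigma q$. By a union bound over sign vectors, this has probability at most $2^qe^{-4q}\leq e^{-q/2}$.

For Item~3, the first event implies $H(x)-Gx'/R\in S(\frac14,2b)$. By the triangle inequality in each coordinate, the second implies $H(x)-H(x')\in S(\frac14,2b)$. Each of these two differences equals $G(x-x')/R$ plus an independent vector. The coordinates of $G(x-x')/R$ are independent Gaussians of variance at least $1$, so modulo $1$ each has density at most $\sum_{j\in\Z}e^{-2\pi^2j^2}\leq1.001$. Both probabilities are thus at most $1.001^q\,2^{-q}e^{0.02q}\leq e^{-q/2}$.
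\end{proof}

\subsection{Estimating Bucket Statistics}

We first turn a single answer into a Fourier feature.

\begin{lemma}\label{lem:fourier}
Let $T>0$ satisfy $\cos T=0$. Ask a user with point $x$ the question $(\omega,\tau)$, where $\tau$ is uniform on $[-T,T]$, and let $\xi$ be the answer. Set $Z=\ii T\xi e^{\ii\tau}/\kappa$. Then $|\E Z|=1$, and if $|\langle\omega,x\rangle|\leq T$ then $\E Z=e^{\ii\langle\omega,x\rangle}$.
\end{lemma}

\begin{proof}
Let $u$ be the point of $[-T,T]$ nearest to $\langle\omega,x\rangle$. Then
$$\E Z=\frac\ii2\int_{-T}^T\sign(u-\tau)e^{\ii\tau}d\tau=e^{\ii u}-\cos T=e^{\ii u}.\qedhere$$
\end{proof}

Call $G$ \emph{tame} if $P\{x:\|Gx\|_\infty>q\}\leq e^{-q^2/4}$. The expectation of the left side is at most $2qe^{-q^2/2}$, so $G$ is tame except with negligible probability. For $v\in\R^d$ let
$$\varphi(v)=e^{-\|v\|^2/2}\cdot(1,v)\in\R^{1+d},$$
and note that $\|\varphi(v)\|\leq1$. For a fixed $G$, a set $E\subseteq\T^q$, a point $\theta\in\R^d$ and a bandwidth $s$, define
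$$V(E,\theta,s)=\E_{x\sim P}\Big[\one[H(x)\in E]\cdot\varphi\Big(\frac{x-\theta}s\Big)\Big].$$
We allow $s=\infty$, in which case the first coordinate of $V$ is simply $\Pr[H(x)\in E]$. A \emph{batch} is a set of $\lfloor n/\ln^3n\rfloor$ users.

\begin{lemma}\label{lem:oracle}
Fix $r\in\RR$, a tame $G$, and $s\in[r,\infty]$. One can ask a batch of users i.i.d.\ questions, whose distribution depends only on $r,G,s$, so that the following holds. Fix any $\theta\in\R^d$, and any subset $E$ of a bucket with a polynomial-time membership test. In time $\poly(n,d)$ the server computes a vector that is within distance $\eta_r$ of $V(E,\theta,s)$, except with negligible probability.
\end{lemma}

\begin{proof}
For $m\in\Z^q$ let
$$u(m)=\prod_{l=1}^q\frac{\sin(\pi m_l/4)}{\pi m_l/4},\qquad\chi(m)=u(m)\,e^{-2\pi^2\sigma^2\|m\|^2},\qquad f(m)=\int_Ee^{-2\pi\ii\langle m,y\rangle}dy,$$
where a factor with $m_l=0$ equals $1$. These are the Fourier coefficients of the law of $U$, of the law of $U+\sigma N$, and of $\one_E$. Thus, for every $x$,
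\begin{equation}\label{eq:series}
\Pr[H(x)\in E]=\sum_{m\in\Z^q}\chi(m)f(m)e^{2\pi\ii\langle m,Gx\rangle/R}.
\end{equation}
By Parseval's identity, $\sum_mu(m)^2=4^q$ and $\sum_m|f(m)|^2=\vol E$. Let $C_0=\sum_{j\in\Z}e^{-\pi^2\sigma^2j^2}$, which is a constant. The terms of~\eqref{eq:series} with $\|m\|_\infty>q$ have total absolute value at most $e^{-\pi^2\sigma^2q^2}C_0^q$, which is negligible. Let $\mu$ be the product distribution on $\{-q,\dots,q\}^q$ that is proportional to $u(m)^2$. On this set, $\mu(m)\geq4^{-q}u(m)^2$.

\medskip\noindent{\bf The questions.} Choose $T\in[8q^3/r,12q^3/r]$ with $\cos T=0$. For every user, draw independently $m\sim\mu$, $g\sim N(0,I_d)$ and a uniform $\tau\in[-T,T]$, and ask $(\omega,\tau)$ for
$$\omega=2\pi G^\top m/R+g/s.$$

\medskip\noindent{\bf The estimator.} Given $E$ and $\theta$, the server does the following for every user. It computes $Z$ as in Lemma~\ref{lem:fourier}. It lets $\tilde f$ be the average of $\one_E(y)e^{-2\pi\ii\langle m,y\rangle}$ over $M=\lceil(4C_0)^q\rceil=\poly(n)$ fresh uniform points $y\in\T^q$. Given $m$, this average has mean $f(m)$ and variance at most $1/M$. The server then sets
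$$J=\frac{\chi(m)}{\mu(m)}\,\tilde f,\qquad B=J\cdot e^{-\ii\langle g,\theta\rangle/s}\cdot(1,-\ii g),\qquad X=\operatorname{Re}(Z\cdot B).$$
Finally, it applies Lemma~\ref{lem:median} with $L=\lceil\ln^2n\rceil$ to the vectors $X$.

\medskip\noindent{\bf The variance.} By Item~1 of Lemma~\ref{lem:hash},
\begin{equation}\label{eq:var}
\E|J|^2\leq4^q\sum_{m}e^{-4\pi^2\sigma^2\|m\|^2}\Big(|f(m)|^2+\frac1M\Big)\leq4^q\vol E+1\leq2n^a.
\end{equation}
Hence $\E\|B\|^2\leq2(d+1)n^a$ and $\E\|X\|^2\leq2(d+1)n^aT^2/\kappa^2$. So, except with negligible probability, the distance between the output and $\E X$ is at most
$$\frac{\sqrt d}{\kappa r}\cdot n^{-1/2+a/2}\cdot\polylog n\leq\frac{\eta_r}2.$$

\medskip\noindent{\bf The bias.} If $\|Gx\|_\infty\leq q$ and $|\langle g,x\rangle|\leq q$, then $|\langle\omega,x\rangle|\leq(2\pi q^3+q)/r\leq T$. As $G$ is tame, these conditions fail with a negligible probability $\delta$. By Lemma~\ref{lem:fourier} and the Cauchy--Schwarz inequality,
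$$\big\|\E[ZB]-\E[e^{\ii\langle\omega,x\rangle}B]\big\|\leq2\sqrt{\delta\cdot\E\|B\|^2}.$$
For every $v$ we have $\E_g[e^{\ii\langle g,v\rangle}(1,-\ii g)]=\varphi(v)$. Since $m$ and $g$ are independent,
$$\E\big[e^{\ii\langle\omega,x\rangle}B\,\big|\,x\big]=\Big(\sum_{\|m\|_\infty\leq q}\chi(m)f(m)e^{2\pi\ii\langle m,Gx\rangle/R}\Big)\cdot\varphi\Big(\frac{x-\theta}s\Big).$$
The sum equals~\eqref{eq:series} up to a negligible error. Therefore $\|\E X-V(E,\theta,s)\|$ is at most $\sqrt d$ times a negligible quantity, which is at most $\eta_r/2$.
\end{proof}

\subsection{Algorithm \texttt{SoftHistogram}}

\begin{proof}[Proof of Theorem~\ref{thm:hist}]
Draw $G$, and ask one batch the questions of Lemma~\ref{lem:oracle} with $s=\infty$. Given $W$, order it arbitrarily, and let $E_w$ be the part of $Q(Gw/R)$ that is not covered by the buckets of earlier points of $W$. Let $\hat h(w)$ be the first coordinate of the estimate of $V(E_w,0,\infty)$. Define $A(x)=w$ if $H(x)\in E_w$, and $A(x)=\bot$ if there is no such $w$.

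Item~3 fails with negligible probability, by Lemma~\ref{lem:oracle} and a union bound over $W$. Since $G$ is independent of $W$, Lemma~\ref{lem:hash} shows that the probabilities in Items~1 and~2 have expectations (over $G$) at most $n^{-12}$ and $|W|n^{-12}\leq n^{-11}$, respectively. Here we used $R\leq cr$. By Markov's inequality, both are at most $n^{-2}$ except with probability $2n^{-9}$.
\end{proof}

\subsection{Algorithm \texttt{FindCenters}}

Let $\mathcal Z=(b\Z/\Z)^q$. This grid has $b^{-q}=\poly(n)$ points, and every point of $\T^q$ is within $b/2$ of one of them in every coordinate. The algorithm finds the heavy buckets centered on the grid, and locates the users in each of them by mean shift with a shrinking bandwidth.

\inbox{
{\bf Algorithm \texttt{FindCenters}}

\smallskip
{\bf Input:} Radius $r$, threshold $t$.

\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item Draw $G$. Let $\mathcal S=\{s\in\RR:s\geq8R\}$. For every $s\in\mathcal S\cup\{\infty\}$, ask a separate batch the questions of Lemma~\ref{lem:oracle}.

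\item Using the batch with $s=\infty$, estimate $\Pr[H(x)\in Q(z)]$ for every $z\in\mathcal Z$. Call $z$ \emph{heavy} if the estimate is at least $t/2$.

\item For every heavy $z$, start from $\theta=0$ and go over $s\in\mathcal S$ from largest to smallest. In each iteration, obtain an estimate $(\hat v_0,\hat v)\in\R\times\R^d$ of $V(Q(z),\theta,s)$. If $\hat v_0>0$, replace $\theta$ by the projection of $\theta+s\hat v/\hat v_0$ onto $\B$. Let $y_z$ be the final value of $\theta$.

\item Output $Y=\{y_z:z\text{ is heavy}\}$.
\end{enumerate}}

\begin{proof}[Proof of Theorem~\ref{thm:find}]
The algorithm uses at most $|\RR|+1$ batches, which is at most $n/(2|\RR|)$ users, and it runs in polynomial time. Note that $t\geq n^{-1/2}$ and $\eta_r\leq t/1000$. Let $\psi_z(x)=\Pr[H(x)\in Q(z)\mid G]$, and consider the following two events.
\begin{enumerate}[itemsep=1pt]
\item[$(E_1)$] Every estimate in Steps~2 and~3 has error at most $t/1000$.
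\item[$(E_2)$] For every $z$, we have $\E_{x,x'\sim P}\big[\psi_z(x)\psi_z(x')\one[\|x-x'\|>R]\big]\leq n^{-9}$.
\end{enumerate}
The point $\theta$ that is used with a given batch depends only on $G$ and on the estimates from other batches. So Lemma~\ref{lem:oracle} applies to each of the $\poly(n)$ estimates, and $(E_1)$ fails with negligible probability. For every $z$, the expression in $(E_2)$ is at most the probability, given $G$, that $\|x-x'\|>R$ and some bucket contains both $H(x)$ and $H(x')$. By Item~3 of Lemma~\ref{lem:hash} and Markov's inequality, $(E_2)$ fails with probability at most $n^{-3}$. Assume that both events occur.

Fix a heavy $z$, so that $\E\psi_z(x)\geq0.499\,t$. By $(E_2)$ and averaging over $x'$ with weights $\psi_z(x')$, there is a point $x_z\in\B$ such that
\begin{equation}\label{eq:leak}
\E_{x\sim P}\big[\psi_z(x)\one[\|x-x_z\|>R]\big]\leq\frac{n^{-9}}{0.499\,t}\leq\frac t{1000}.
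\end{equation}
Let $\nu$ be the measure $\psi_z\,dP$ restricted to $\B(x_z,R)$. Its mass is at least $t/3$.

We claim that $\|\theta-x_z\|\leq s$ before the iteration with bandwidth $s$, and that $\|\theta-x_z\|\leq s/2$ after it. The first statement holds for $s=1$, so by induction it suffices to derive the second from the first. Let $(v_0,v)=\int\varphi((x-\theta)/s)\,d\nu(x)$. On $\B(x_z,R)$ we have $\|x-\theta\|\leq s+R\leq9s/8$, and so $e^{-\|x-\theta\|^2/(2s^2)}\geq1/2$. Hence $v_0\geq t/6$ and $\|v/v_0\|\leq9/8$. The point $\theta+sv/v_0$ is a weighted average of points of $\B(x_z,R)$, and so it lies in this ball. By $(E_1)$, \eqref{eq:leak} and $\|\varphi\|\leq1$, the estimate $(\hat v_0,\hat v)$ is within $t/500$ of $(v_0,v)$. Thus $\hat v_0\geq t/7$ and
$$\Big\|\frac{\hat v}{\hat v_0}-\frac v{v_0}\Big\|\leq\frac{\|\hat v-v\|+\|v/v_0\|\cdot|\hat v_0-v_0|}{\hat v_0}\leq\frac{17}8\cdot\frac7{500}\leq\frac14.$$
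Projecting onto $\B$ does not increase the distance to $x_z$. The new point is therefore within $R+s/4\leq s/2$ of $x_z$, as claimed.

The last bandwidth $s$ satisfies $s/2<8R$, and if $\mathcal S$ is empty then $1<8R$. In both cases $\|y_z-x_z\|\leq8R$. So $P(\B(y_z,9R))\geq t/3$, which proves Item~1 because $cr=10R$.

For Item~2, let $z\in\mathcal Z$ be a grid point within $b/2$ of $Go/R$ in every coordinate. By Item~2 of Lemma~\ref{lem:hash} and Markov's inequality, except with probability $n^{-3}$ we have
$$\E_{x\sim P}\big[\psi_z(x)\one[\|x-o\|\leq r]\big]\geq t-n^{-9}.$$
In this case $z$ is heavy, and by~\eqref{eq:leak} the balls $\B(o,r)$ and $\B(x_z,R)$ intersect. Hence $\|y_z-o\|\leq8R+R+r\leq cr$.
\end{proof}

\subsection{Random Questions}\label{app:random}

The questions above are correlated only through the shared matrix $G$. If every user is given her own matrix, then the direction of her question is uniformly random. We lose the short list of buckets, and search over a net instead.

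\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix $r\in\RR$, and use the hash function for radius $2r$, so that now $R=2r/\sigma\leq cr$. Let $E(G)$ be a subset of a bucket that may depend on $G$. We first show how one batch estimates $\Pr[H(x)\in E(G)]$, where the probability is now also over $G$.

For a user who was asked $(v,\tau)$ and answered $\xi$, the server draws $m\sim\mu$ and a standard Gaussian matrix $G'$. If $m=0$, it sets $G=G'$ and $Z=1$. Otherwise, with $e=m/\|m\|$ and $\beta=2\pi\|m\|/R$, it sets
$$G=ev^\top+(I-ee^\top)G',\qquad Z=\frac{\ii\beta q}\kappa\,\xi\,e^{\ii\beta\tau}\cdot\one[|\beta\tau|\leq T],$$
where $T$ is the largest zero of the cosine that is at most $\beta q$. The matrix $G$ is standard Gaussian and independent of $m$, and $2\pi G^\top m/R=\beta v$. Since $\beta\geq\pi\sigma$, we have $T\geq\beta q/2$. The calculation in Lemma~\ref{lem:fourier} shows that, given $x,m,G$, the mean of $Z$ has modulus $1$, and that it equals $e^{2\pi\ii\langle m,Gx\rangle/R}$ whenever $|\langle v,x\rangle|\leq q/2$. This condition fails with negligible probability. Also, $|Z|\leq12q^3/(\kappa r)$.

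Let $X=\operatorname{Re}(ZJ)$, where $J$ is defined as in Lemma~\ref{lem:oracle} for the set $E(G)$. Both~\eqref{eq:series} and~\eqref{eq:var} hold for every fixed $G$. So, as in that lemma, $X$ has negligible bias and $\E X^2\leq n^a\polylog(n)/(\kappa r)^2$. This bound has no factor of $d$, and we can afford to apply Lemma~\ref{lem:median} with $L=\lceil d\ln^2n\rceil$. The batch is large enough for this, because $\lambda\leq1$ implies $d\leq n^{1-2a}$. The resulting estimate has error at most $\eta_r$, except with probability $e^{-d\ln^2n/8}$.

For \texttt{SoftHistogram}, use the same sets $E_w$ as before, and let the map $A$ draw its own matrix $G$. Items~1 and~2 of Theorem~\ref{thm:hist} then follow directly from Lemma~\ref{lem:hash}, and Item~3 follows from a union bound.

For \texttt{FindCenters}, take an $r$-net of $\B$ with $n^{O(d)}$ points. For every net point $y$, estimate $\Pr[H(x)\in Q(Gy/R)]$, and output $y$ if the estimate is at least $t/2$. Except with negligible probability, all estimates have error at most $\eta_r\leq t/1000$. By Lemma~\ref{lem:hash}, the estimated probability lies between $P(\B(y,2r))-n^{-12}$ and $P(\B(y,R))+n^{-12}$. The upper bound gives Item~1 of Theorem~\ref{thm:find}. The lower bound, applied to a net point within distance $r$ of $o$, gives Item~2. The analysis of Section~\ref{sec:main} now applies without change.
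\end{proof}

\end{document}
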